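\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Effective sample sizes of Gibbs samplers for well-specified Student-$t$ linear mixed models: a dichotomy determined by ranks and tail parameters}
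\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the Monte Carlo error of the three-block Gibbs sampler for linear mixed models with Student-$t$ random effects and normal errors as the number $m$ of subjects grows. The data follow the model, the subject designs come from a finite set satisfying an identifiability condition, and the chain is run from stationarity for $n\to\infty$ iterations, with $n$ at most polynomial in $m$. Let $\ell=\log\min(m,n)$. A finite condition on the column spaces of the design and the true degrees of freedom separates two regimes. If it fails, all continuous parameters have bounded autocorrelation times. If it holds, the largest autocorrelation time is of exact order $\ell$ when the degrees of freedom are known or lie on finite grids, and of exact order $\ell^3$ when they have smooth priors on compact intervals. The condition always fails with one shared weight per subject. For random intercepts and slopes with separate weights, it holds exactly when the two tails are equally heavy and some subjects are observed at a single non-zero time. In that model the regression coefficients keep bounded autocorrelation times, and an exchange step removes the slowdown of the other parameters.
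\end{abstract}

\noindent\textbf{Keywords:} convergence complexity; effective sample size; heavy-tailed random effects; metastability; rank-deficient design; Student-$t$ degrees of freedom.

\section{Introduction}\label{sec:intro}

Student-$t$ random effects limit the influence of unusual subjects in a linear mixed model \citep{Lange1989,Pinheiro2001}. Once they are written as normal variables with latent gamma weights, the posterior can be sampled by updating in turn the scales, the tail parameters with the weights, and the fixed and random effects. Building on the theory for normal random effects \citep{RH2012,AH2017}, \citet{dlCHa,dlCHb,dlCHc} proved that this sampler is geometrically ergodic under broad conditions, which allow several components, rank-deficient designs and unknown tail parameters on grids.

Those results show that Monte Carlo standard errors exist, but they do not say how large they are. In the simulations of \citet[Section~6]{dlCHb}, the scale of the random effects and the tail parameter had much smaller effective sample sizes than the regression coefficients. That study asked how precisely these quantities can be estimated by Monte Carlo, and it left open the effect of subjects with a single observation. We answer both questions, up to constant factors, when the number of subjects is large.

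For two-block data augmentation, the classical guide is the fraction of missing information \citep{LWK1994,SR1999}. \citet{AZ2024} proved dimension-free mixing for hierarchical models in which the latent variables of a subject are redrawn exactly. \citet{ARZ2024} allowed inexact updates whose conductance is bounded below uniformly over subjects; see also \citet{JH2021} for normal mixed models. Such a uniform bound need not hold here. When two columns of a subject's design are proportional, a large residual can be attributed to either random effect. The resulting bimodality is familiar from the theory of conflicting information \citep{OP2012}, and \citet{PR2008} showed for fixed data that relative tail weights govern the stability of Gibbs samplers. We need the combined effect of the many such conflicts in a large sample.

All our results concern data generated by the model, subject designs from a finite set that identifies the parameters, and stationary runs whose length $n$ tends to infinity at most polynomially in the number $m$ of subjects. Put $\ell=\log\min(m,n)$. Theorem~\ref{thm:main} gives a necessary and sufficient condition, which we call resonance, for the autocorrelation time of some continuous parameter to diverge. It also shows that the rate of divergence is the same for every resonant design: $\ell$ with known or grid-valued degrees of freedom, and $\ell^3$ with continuous ones. A bound on the convergence rate of the whole chain cannot give this result, because under resonance some functions of the state have autocorrelation time at least of order $\min(m,n)$ (Proposition~\ref{prop:slow}). Corollary~\ref{cor:slope} treats random intercepts and slopes, where under resonance the regression coefficients remain fast while the scales or the tail parameters become slow. Theorem~\ref{thm:swap} removes the slowdown in that model.

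The logarithms have a simple source. Take an intercept and a slope with $d$ degrees of freedom each. A subject observed once has a residual of size $e^t$ with probability of order $e^{-dt}$, and the sampler then needs about $e^{dt}$ iterations to transfer this residual from one effect to the other. The two factors cancel, so every integer $t$ up to a multiple of $\ell$ contributes equally to the Monte Carlo variance. The score of a tail parameter carries a further factor $t$, and $\sum_{t\le\ell}t^2\asymp\ell^3$. In a general design a residual may have many explanations, each involving several orders of magnitude. The main step of the proof (Lemma~\ref{lem:average}) shows that the waiting time never outweighs the rarity of a conflict, and that the two balance only when a single order of magnitude is involved.

Section~\ref{sec:model} sets out the model and the sampler. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:growth} evaluates the criterion for growth curves, and Section~\ref{sec:disc} discusses limitations. Two auxiliary lemmas are proved in Appendix~\ref{app}.

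\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
Subject $i=1,\dots,m$ has a response $y_i\in\R^{N_i}$ and a design $(X_i,Z_i)$. Here $Z_i=(Z_{i1}\ \cdots\ Z_{iK})$, the block $Z_{ik}$ has $q_k$ columns, and $q=\sum_kq_k$. With errors and pairs $(u_{ik},\eta_{ik})$ independent given the parameters,
\begin{gather}
y_i=X_i\beta+\sum_{k=1}^KZ_{ik}u_{ik}+e_i,\qquad e_i\sim\N(0,\sigma_e^2I),\label{eq:model-a}\\
u_{ik}\mid\eta_{ik}\sim\N_{q_k}(0,\sigma_k^2\eta_{ik}^{-1}I),\qquad \eta_{ik}\sim\Ga(d_k/2,d_k/2).\label{eq:model-b}
\end{gather}
The choice $K=1$ gives one shared weight per subject, and $q_1=\dots=q_K=1$ gives individual weights. Known shape matrices can be absorbed into the $Z_{ik}$.

The priors are independent and do not depend on $m$. The prior of $\beta$ is a non-degenerate normal law, and $\sigma_e^{-2}$ and the $\sigma_k^{-2}$ have proper gamma priors. In the \emph{grid case}, each $d_k$ has a positive prior on a finite subset of $(0,\infty)$, which may be a single point. In the \emph{continuous case}, each $d_k$ has a smooth positive density on a compact subinterval of $(0,\infty)$.

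Write $\sigma=(\sigma_e,\sigma_1,\dots,\sigma_K)$ and $\psi=(\beta,\log\sigma,d)$. The \emph{free coordinates} of $\psi$ are those with a continuous prior. Gradients and Fisher information refer to these coordinates.

\subsection{The Markov chain}
Let $\pi$ be the posterior of $(\psi,\eta,u)$. One iteration of the sampler of \citet{dlCHb} consists of three exact draws:
\begin{enumerate}[label=\arabic*.]
\item $\sigma$ from $\pi(\sigma\mid\beta,d,\eta,u)$;
\item $(d,\eta)$ from $\pi(d,\eta\mid\beta,\sigma,u)$;
\item $(\beta,u)$ from $\pi(\beta,u\mid\sigma,d,\eta)$.
\end{enumerate}
In step~2 each $d_k$ is drawn from a univariate law with the weights integrated out. We take this draw to be exact in the continuous case as well.

Let $\Phi_0\sim\pi,\Phi_1,\Phi_2,\dots$ be the resulting chain. For non-constant $f\in L^2(\pi)$, the \emph{autocorrelation time over $n$ iterations} is
\[
\tau_n(f)=\frac{\Var\{\sum_{s=1}^nf(\Phi_s)\}}{n\Var_\pi(f)} .
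\]
The run estimates $\E_\pi f$ as accurately as $n/\tau_n(f)$ independent draws, so $n/\tau_n(f)$ is its effective sample size. These quantities are conditional on the data.

\section{Main results}\label{sec:results}

\subsection{Notation and standing assumptions}
The following assumptions are in force in all the results.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item\label{A1} The designs $(X_i,Z_i)$ are independent draws from a law with finite support. The responses follow \eqref{eq:model-a}--\eqref{eq:model-b} with parameter $\psi^\circ$, and each $d_k^\circ$ lies on its grid or in the interior of its interval.
\item\label{A2} The matrices $X$ in the support have no common non-zero null vector, and some $Z$ in the support has rank $q$ and more than $q$ rows.
\item\label{A3} As $m\to\infty$, $n=n_m\to\infty$ and $n\le m^J$ for some fixed integer $J\ge2$.
\end{enumerate}
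The remaining designs in the support are arbitrary. We write $\mathrm P^\circ$ and $\E^\circ$ for the law of the data and its expectation, and $O_P$ refers to $\mathrm P^\circ$. The relation $T_m\asymp_Pb_m$ means that $T_m/b_m$ and $b_m/T_m$ are both $O_P(1)$. Throughout, $\ell=\log\min(m,n)$.

Fix one design $Z=(Z_1\ \cdots\ Z_K)$. For $S\subseteq\{1,\dots,K\}$, let $L(S)$ be the span of the columns of the $Z_k$ with $k\in S$, and define the \emph{cost}
\[
c(S)=\sum_{k\in S}d_k^\circ+\dim L(S).
\]
For disjoint non-empty sets $A$ and $A'$, put $L=L(A)\cap L(A')$ and $\cC=\{S:L(S)\supseteq L\}$. The pair $(A,A')$ is \emph{resonant} if
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item\label{R1} $c(A)=c(A')=\min_{S\in\cC}c(S)$;
\item\label{R2} every finite sequence $A=S_0,S_1,\dots,S_h=A'$ in $\cC$ satisfies $\max_jc(S_{j-1}\cup S_j)\ge c(A\cup A')$.
\end{enumerate}
Condition \ref{R1} says that $A$ and $A'$ are both cheapest explanations of a large residual in $L$. It forces $L\ne\{0\}$, since otherwise $\emptyset\in\cC$. Condition \ref{R2} says that no route through other explanations is cheaper than switching directly. A design is resonant if it has a resonant pair, and the model is resonant if some design in the support is.

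\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If the model is not resonant, then $\tau_n(\psi_l)\asymp_P1$ for every free coordinate $\psi_l$.
\item If the model is resonant, then in the grid case $\tau_n(\psi_l)=O_P(\ell)$ for every free coordinate, and
\[
\max\{\tau_n(\log\sigma_e),\tau_n(\log\sigma_1),\dots,\tau_n(\log\sigma_K)\}\asymp_P\ell .
\]
\item If the model is resonant, then in the continuous case $\tau_n(\psi_l)=O_P(\ell^3)$ for every coordinate, and
\[
\max\{\tau_n(d_1),\dots,\tau_n(d_K)\}\asymp_P\ell^3 .
\]
\item If every resonant design in the support has $\rank(Z)=1$, then in both cases $\tau_n(\beta_j)\asymp_P1$ for every $j$.
\end{enumerate}
\end{theorem}

No lower bound on the degrees of freedom or on the prior shapes is needed. Rank deficiency by itself does not cause a slowdown.

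\begin{corollary}\label{cor:bounded}
Under \ref{A1}--\ref{A3}, all free coordinates have $\tau_n\asymp_P1$ in each of the following situations:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $K=1$;
\item $\rank(Z)=\sum_k\rank(Z_k)$ for every design in the support;
\item $\sum_{k\in A}d^\circ_k-\sum_{k\in A'}d^\circ_k$ is not an integer for any disjoint non-empty $A$ and $A'$.
\end{enumerate}
\end{corollary}

Resonance therefore requires an arithmetic relation between the degrees of freedom. The simplest one, equality, holds whenever a common value is assigned to all components, and it has positive prior probability when the components share a grid.

Under resonance, the chain as a whole is far slower than its parameters.

\begin{proposition}\label{prop:slow}
Assume \ref{A1}--\ref{A3} and that the model is resonant. For every $\delta>0$ there is $\epsilon>0$ such that, for large $m$ and with probability at least $1-\delta$, some indicator function $f$ of the random effects of one subject has $\tau_n(f)\ge\epsilon\min(m,n)$.
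\end{proposition}

\subsection{Random intercepts and slopes}
In the \emph{intercept--slope model}, $K=2$, $Z_{i1}$ is a column of ones and $Z_{i2}$ is the column of observation times of subject $i$.

\begin{corollary}\label{cor:slope}
Under \ref{A1}--\ref{A3}, the intercept--slope model is resonant if and only if $d_1^\circ=d_2^\circ$ and, with positive probability, all observations of a subject are made at one non-zero time. In that event $\tau_n(\beta_j)\asymp_P1$ for every $j$, whereas
\[
\tau_n\{\log(\sigma_1/\sigma_2)\}\asymp_P\ell\quad\text{(grid case)},\qquad
\tau_n(d_1-d_2)\asymp_P\ell^3\quad\text{(continuous case)}.
\]
\end{corollary}

For a subject observed only at time $t_0\ne0$, let $\vartheta=\sigma_1^2/(t_0^2\sigma_2^2)$ and
\begin{equation}\label{eq:swap}
\eta_i'=(\vartheta\eta_{i2},\ \eta_{i1}/\vartheta),\qquad u_i'=(t_0u_{i2},\ u_{i1}/t_0).
\end{equation}
This map exchanges the contributions of the two effects. Let $h_d$ be the product of the two gamma densities in \eqref{eq:model-b}. Using the acceptance rule of \citet{Barker1965}, we add the following step, whose cost is $O(m)$.
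\begin{enumerate}[label=\arabic*.,start=4]
\item Independently for each such subject, replace $(\eta_i,u_i)$ by $(\eta_i',u_i')$ with probability $h_d(\eta_i')/\{h_d(\eta_i)+h_d(\eta_i')\}$.
\end{enumerate}

\begin{theorem}\label{thm:swap}
In the intercept--slope model, step~4 preserves $\pi$. Under \ref{A1}--\ref{A3}, the sampler with steps 1--4 has $\tau_n(\psi_l)\asymp_P1$ for every free coordinate, in both the grid case and the continuous case.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm and $\norm\cdot_p$ for $L^p$ norms. The operations $x\vee x'$, $x\wedge x'$ and $x^+$ act coordinatewise, $\R_+=[0,\infty)$, and $1_S$ is the indicator vector of $S$. The positive constants $C$ and $\epsilon$ may change between occurrences.

\subsection{Two auxiliary results}
Step $j$ acts on $L^2(\pi)$ as a conditional expectation $P_j$. Define
\[
\cE(G)=\sum_j\norm{G-P_jG}_2^2,\qquad
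\norm f_*=\sup_{G}\frac{\Cov_\pi(f,G)}{\{\cE(G)+n^{-1}\Var_\pi(G)\}^{1/2}},
\]
the supremum being over non-constant $G\in L^2(\pi)$. This seminorm satisfies $\norm f_*\le n^{1/2}\norm f_2$, and $\norm f_*\le\norm f_2$ if $P_jf=0$ for some $j$.

The first lemma adapts the variational formula of \citet{KV1986} to a deterministic scan, by means of the forward--backward martingales of \citet{LZ1988}. Related comparisons between scans are given by \citet{GMW1998} and \citet{CLM2023}.

\begin{lemma}\label{lem:var}
For any fixed cycle of conditional expectations, $\norm f_*^2\le\tau_n(f)\Var_\pi(f)\le C\norm f_*^2$, where $C$ depends only on the number of steps in the cycle.
\end{lemma}

With at most four steps, the choice $G=f$ gives $\tau_n(f)\ge1/5$. This supplies all the lower bounds of order one.

The second lemma is a Laplace approximation. Let $\cN_m=\{\psi:|\psi-\psi^\circ|\le m^{-1/4}\}$. In the grid case, $d=d^\circ$ on $\cN_m$ for large $m$. Let $\hat\psi$ maximize the posterior density of $\psi$ on $\cN_m$, and let $\xi$ collect the free coordinates of $m^{1/2}(\psi-\hat\psi)$. Write $U(\xi)$ for the negative log posterior density on $\cN_m$, and $\cI$ for the Fisher information of one subject at $\psi^\circ$.

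\begin{lemma}\label{lem:laplace}
The matrix $\cI$ is positive definite, and its entries between $\beta$ and the other coordinates vanish. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\hat\psi-\psi^\circ$ and $\nabla^2U(0)-\cI$ are $O_P(m^{-1/2})$, and the derivatives of $U$ of order $k\ge3$ are $O_P(m^{1-k/2})$ uniformly on $\cN_m$;
\item $\Cov_\pi(\xi)\to\cI^{-1}$ in probability, and for all $k,k'\ge0$,
\[
\E_\pi|\xi|^k=O_P(1),\qquad \E_\pi\big[1+|\xi|^k;\ |\psi-\psi^\circ|>\tfrac12m^{-1/4}\big]=O_P(m^{-k'}).
\]
\end{enumerate}
\end{lemma}

\subsection{The latent variables of one subject}\label{sec:one}
In this subsection and the next we fix a design and a value of $\psi$ in a small compact neighbourhood of $\psi^\circ$, and drop the index $i$. Costs are computed with the current $d$. All constants are uniform in $\psi$ and $y$.

Let $\cL$ be the column space of $Z$, and let $r$ be the orthogonal projection of $y-X\beta$ onto $\cL$. The rest of $y-X\beta$ is independent of $(r,\eta,u)$. Put $x_k=\log\sigma_k-\frac12\log\eta_k$, so that $u_k\mid x\sim\N(0,e^{2x_k}I)$. On $\cL$ define
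\[
V(x)=\sigma_e^2I+\sum_ke^{2x_k}Z_kZ_k^T,\qquad Q(x)=r^TV(x)^{-1}r .
\]
The joint density of $(x,r)$ is
\begin{equation}\label{eq:joint}
p(x,r)=C_d\,\{\det V(x)\}^{-1/2}e^{-Q(x)/2}\prod_k\sigma_k^{d_k}\exp\big(-d_kx_k-\tfrac12d_k\sigma_k^2e^{-2x_k}\big).
\end{equation}
Let $M(r)=\int p(x,r)\,dx$. We write $\mu$ for the law of $(x,u)$ given $(y,\psi)$, and $\mu(x)=p(x,r)/M(r)$. Since $Q$ is non-increasing in each $x_k$ and $\partial_k\log\det V\le2\dim\cL$,
\begin{equation}\label{eq:onesided}
\partial_k\log\mu(x)\ge-C,\qquad \partial_k\log\mu(x\mid u)\ge-(d_k+q_k),
\end{equation}
where the second inequality follows directly from \eqref{eq:model-b}. We also use
\[
Y=1+Q(x)+\sum_ke^{-2x_k},\qquad W^2=1+\sigma_e^{-2}|r-Zu|^2+\sum_ke^{-2x_k}|u_k|^2 .
\]
Completing the square in $u$ shows that, under $\mu$ and given $x$, the variable $W^2-1-Q(x)$ is $\chi^2_q$.

For $x\in\R_+^K$ and $s>0$, let $L_s(x)=L(\{k:x_k\ge s\})$. Extend the cost to $\R_+^K$ by
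\[
\varrho(x)=\int_0^\infty\dim L_s(x)\,ds,\qquad c(x)=d^Tx+\varrho(x).
\]
Then $c(t1_S)=tc(S)$, and
\begin{equation}\label{eq:mono}
d^T(x'-x)\le c(x')-c(x)\le C|x'-x|\qquad\text{if }x'\ge x .
\end{equation}
A point $z\in\R_+^K$ \emph{covers} a pair $(x,x')$ if $L_s(z)\supseteq L_s(x)\cap L_s(x')$ for every $s>0$. It is \emph{feasible} if $Q(z)\le C_0$. We enlarge $C_0$ finitely many times, and the other constants may depend on it.

A \emph{basis} $B$ is a set of columns of $Z$ that forms a basis of $\cL$. Let $u^B(r)$ be the solution of $Zu=r$ supported on $B$, and define $a^B\in\R_+^K$ by $a_k^B=\log\max\{1,|u_k^B(r)|\}$. The next lemma shows that $\mu$ concentrates near these finitely many points.

\begin{lemma}\label{lem:wells}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $x\in\R^K$ there is a basis $B(x)$ such that, with $a=a^{B(x)}$, we have $\max_k(a_k-x_k)\le\log Y+C$ and
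\[
p(x,r)\le Ce^{-c(x^+)-\epsilon Y},\qquad p(x,r)\le Ce^{-c(a)-\epsilon|x-a|-\epsilon Y}.
\]
\item Every $a^B$ is feasible. If $z$ is feasible, then $p(x,r)\asymp e^{-c(x)}$ for $x\ge z$, and $M(r)\ge\epsilon e^{-c(z)}$. Furthermore $M(r)\asymp\max_Be^{-c(a^B)}$, and every moment of $Y$, $W$ and $|x-a^{B(x)}|$ under $\mu$ is bounded.
\item If $x$ and $x'$ are feasible and $z$ covers $(x,x')$, then $z$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cL$ we have $ZZ^T\asymp I$, so $V(x)\asymp\sum_ke^{2x_k^+}Z_kZ_k^T$ in the order of quadratic forms. Choose $B(x)$ greedily, scanning the columns in decreasing order of $x_k^+$. Every column is a combination of columns of $B(x)$ whose values of $x_k^+$ are at least as large. Hence the last sum is comparable to its restriction to the columns in $B(x)$. It also dominates its restriction to any other basis. Therefore
\begin{equation}\label{eq:detQ}
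\{\det V(x)\}^{1/2}\asymp e^{\varrho(x^+)},\qquad Q(x)\asymp\min_B\sum_ke^{-2x_k^+}|u_k^B|^2,
\end{equation}
and $B(x)$ attains the minimum up to a constant factor.

(a) If $x_k\ge0$, then \eqref{eq:detQ} gives $e^{2(a_k-x_k)}\le CY$. If $x_k<0$, then $e^{a_k-x_k}\le\max(e^{2a_k},e^{-2x_k})\le CY$. The first bound on $p$ follows from \eqref{eq:joint} and \eqref{eq:detQ}, because $e^{d^T(x^+-x)}\le Y^C$. For the second, \eqref{eq:mono} gives
\[
c(x^+)\ge c(x\vee a)-C(1+\log Y)\ge c(a)+\epsilon|x-a|-C(1+\log Y),
\]
and powers of $Y$ are absorbed by decreasing $\epsilon$.

(b) Feasibility of $a^B$ follows from \eqref{eq:detQ}. Every point above a feasible point is feasible, so $p\asymp e^{-c}$ there. Integration over a unit cube gives the lower bounds on $M(r)$. The upper bound and the moments follow from (a) and the conditional law of $W$.

(c) Up to constants, $z$ is feasible if and only if $r=Zu$ for some $u$ with $|u_k|\le Ce^{z_k}$ for all $k$. We claim that this is equivalent to
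\begin{equation}\label{eq:dist}
\dist\{r,L_s(z)\}\le Ce^s\qquad\text{for all }s>0 .
\end{equation}
Necessity is clear. For sufficiency, let $t_1>t_2>\cdots$ be the distinct coordinates of $z$, let $\Pi_j$ project onto $L(\{k:z_k\ge t_j\})$, and put $\Pi_0=0$. Then $r=\sum_j(\Pi_j-\Pi_{j-1})r$. The $j$th term lies in the range of $\Pi_j$, and letting $s\downarrow t_j$ in \eqref{eq:dist} bounds its norm by $Ce^{t_j}$. This proves the claim.

For the finitely many pairs of subspaces $L',L''$ involved, $\dist(r,L'\cap L'')\le C\{\dist(r,L')+\dist(r,L'')\}$. Thus \eqref{eq:dist} for $x$ and $x'$ implies \eqref{eq:dist} for $z$.
\end{proof}

\subsection{A Poincar\'e inequality for one subject}
For $x,x'\in\R_+^K$ define
\[
c_*(x,x')=\min_zc(z),\qquad H(x,x')=\min_{x=z_0,\dots,z_h=x'}\ \max_{1\le j\le h}c(z_{j-1}\vee z_j),
\]
where $z$ and all the $z_j$ cover $(x,x')$, and $h\ge1$. The quantity $H$ is a communication height, as in the theory of metastability \citep{HKS1989,BdH2015}.

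Rounding the coordinates of a cover down to the set $\{0,x_1,\dots,x_K,x_1',\dots,x_K'\}$ gives another cover and increases no cost. Both minima are therefore attained by such \emph{rounded} covers, with $h$ bounded in terms of $K$. Put
\begin{equation}\label{eq:kappa}
\kappa^2=M(r)^{-2}\sum_{B,B'}\exp\big\{H(a^B,a^{B'})-\tfrac32c(a^B)-\tfrac32c(a^{B'})\big\}.
\end{equation}
The terms with $B=B'$ and Lemma~\ref{lem:wells}(b) show that $\kappa\ge\epsilon$. Let $\cE_\mu(G)=\E_\mu\Var(G\mid x)+\E_\mu\Var(G\mid u)$.

\begin{lemma}\label{lem:poincare}
For all $G\in L^2(\mu)$, $\norm{G-\E_\mu G}_{4/3}\le C\kappa\,\cE_\mu(G)^{1/2}$.
\end{lemma}

\begin{proof}
Let $G_1(x)=\E(G\mid x)$ and $G_2(u)=\E(G\mid u)$, so that $\norm{G_1-G_2}_2^2\le2\cE_\mu(G)$. Take a smooth probability density $\phi$ supported in $[0,1]^K$, and set $g(x)=\int G_1(x+s)\phi(s)\,ds$. By \eqref{eq:onesided}, for every $x$ and $u$,
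\[
\big\{|g(x)-G_2(u)|^2+|\nabla g(x)|^2\big\}\mu(x\mid u)\le C\int_{[0,1]^K}|G_1(x+s)-G_2(u)|^2\mu(x+s\mid u)\,ds .
\]
Integrating over $u$ gives the first of the following bounds, and integrating also over $x$ gives the second:
\begin{equation}\label{eq:grad}
\sup_x\mu(x)|\nabla g(x)|^2\le C\cE_\mu(G),\qquad\norm{G-g}_2^2\le C\cE_\mu(G).
\end{equation}
Thus $|g(x)-g(x')|\le C\cE_\mu(G)^{1/2}D(x,x')$, where $D(x,x')$ is the infimum of $\int\mu(z)^{-1/2}|dz|$ over paths from $x$ to $x'$.

Let $z$ and $z'$ be feasible. Along the segments from $z\vee z'$ down to $z$ and to $z'$, we have $p\asymp e^{-c}$, and $c$ decreases at least linearly by \eqref{eq:mono}. Hence $D(z,z')\le CM(r)^{1/2}e^{c(z\vee z')/2}$. By Lemma~\ref{lem:wells}(c),
\begin{equation}\label{eq:between}
D(a^B,a^{B'})\le CM(r)^{1/2}e^{H(a^B,a^{B'})/2}.
\end{equation}

For arbitrary $x$, put $a=a^{B(x)}$ and travel from $x$ up to $x\vee a$ and then down to $a$. The first segment has length at most $C(1+\log Y)$. On it, $\mu\ge\epsilon Y^{-C}\mu(x)$ by \eqref{eq:onesided}, with $Y$ evaluated at $x$. The second segment contributes at most $C\mu(x\vee a)^{-1/2}$. So $D(x,a)\le CY^C\mu(x)^{-1/2}$, and Lemma~\ref{lem:wells} gives
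\[
\E_\mu D(x,a^{B(x)})^{4/3}\le C\int Y^C\mu(x)^{1/3}dx\le C .
\]
The same lemma gives $\mu\{B(x)=B\}\le C\omega_B$, where $\omega_B=e^{-c(a^B)}/M(r)\le C$. Comparing two independent copies of $x$, we obtain
\begin{equation}\label{eq:finite}
\norm{g-\E_\mu g}_{4/3}\le C\cE_\mu(G)^{1/2}+C\sum_{B,B'}(\omega_B\omega_{B'})^{3/4}|g(a^B)-g(a^{B'})| .
\end{equation}
The result follows from \eqref{eq:grad}--\eqref{eq:finite}.
\end{proof}

\subsection{Averaging over the residual}

\begin{lemma}\label{lem:average}
Fix a design and let $\psi=\psi^\circ$. For integers $j\ge0$,
\[
\E^\circ\big[\kappa^2;\ j\le\log^+|r|<j+1\big]\le
\begin{cases}C&\text{if the design is resonant},\\ Ce^{-\epsilon j}&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Reduction to a lattice sum.} Fix $B$ and $B'$, and split the range of $r$ according to the integer vectors $x=\lceil a^B\rceil$ and $x'=\lceil a^{B'}\rceil$. Their largest coordinates are $j+O(1)$.

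The functions $c_*$ and $H$ are Lipschitz. Indeed, if $z$ covers $(x,x')$, then $z+(\delta,\dots,\delta)$ covers every pair within distance $\delta$ of $(x,x')$ in the maximum norm. We may therefore replace $(a^B,a^{B'})$ by $(x,x')$ in \eqref{eq:kappa}.

The piece indexed by $(x,x')$ lies in the ellipsoid $\{r:Q(x)+Q(x')\le C\}$. By \eqref{eq:detQ}, this ellipsoid has volume of order
\[
\Big[\frac{\det V(x)\det V(x')}{\det\{V(x)+V(x')\}}\Big]^{1/2}\asymp e^{\varrho(x)+\varrho(x')-\varrho(x\vee x')}.
\]
On it, $M(r)\ge\epsilon e^{-c_*(x,x')}$ by Lemma~\ref{lem:wells}(b),(c). Since $r$ has density $M(r)$, the piece contributes at most $Ce^{-\Delta(x,x')}$, where
\[
\Delta=\tfrac12\{c(x)-c_*\}+\tfrac12\{c(x')-c_*\}+d^T(x\wedge x')+\{c(x\vee x')-H\}.
\]
All four terms are non-negative, because $x$ and $x'$ themselves cover $(x,x')$.

\emph{The zeros of $\Delta$.} Suppose that $\Delta(x,x')=0$ and $(x,x')\ne(0,0)$. Then $x$ and $x'$ have disjoint supports and equal costs, so neither is zero. Let $t$ be the smallest positive coordinate of $x'$, and suppose that $t<\max_kx_k$. Define
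\[
z_k=\max\big\{x_k\wedge t,\ x_k'\one(x_k'>t)\big\}.
\]
Then $L_s(z)\supseteq L_s(x)$ for $s\le t$ and $L_s(z)\supseteq L_s(x')$ for $s>t$, so $z$ covers $(x,x')$. Both $x\vee z$ and $z\vee x'$ are at most $x\vee x'$. The first is strictly smaller in a coordinate where $x'_k=t$, and the second in a coordinate where $x_k>t$. Hence $H<c(x\vee x')$, a contradiction.

So every positive coordinate of $x'$ is at least $\max_kx_k$, and the same holds with the roles reversed. This forces $(x,x')=t(1_A,1_{A'})$ for disjoint non-empty sets $A$ and $A'$. The rounded covers of such a pair are the vectors $t1_S$ with $S\in\cC$. Thus $\Delta=0$ at this pair exactly when \ref{R1} and \ref{R2} hold. The zero set $\mathcal Z$ of $\Delta$ consists of the origin and one ray for each resonant pair.

\emph{Summation.} Once the weak ordering of $0$ and the $2K$ coordinates of $(x,x')$ is fixed, the rounded covers have fixed patterns and all the costs involved are linear. Hence $\R_+^{2K}$ is a finite union of closed polyhedral cones on each of which $\Delta$ is linear. Write a point of such a cone as a non-negative combination of its generators, and delete the generators on which $\Delta>0$. This shows that $\Delta\ge\epsilon\dist(\cdot,\mathcal Z)$. The sum of $e^{-\Delta}$ over integer pairs with largest coordinate $j+O(1)$ is therefore bounded, and it is at most $Ce^{-\epsilon j}$ if $\mathcal Z=\{0\}$.
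\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{sec:upper}

\emph{Scores.} Let $r_i^\circ$ and $\kappa_i$ be the values of $r$ and $\kappa$ for subject $i$ at $\psi^\circ$. For a free coordinate $l$, let $z_i$ be the latent variables that stay fixed during the step that updates $\psi_l$. Thus $z_i=(\eta_i,u_i)$ for a scale, $z_i=u_i$ for a tail parameter, and $z_i=\eta_i$ for $\beta$. Put
\[
s_{li}=\frac{\partial}{\partial\psi_l}\log\pi(z_i\mid\psi),
\]
which has mean zero given $\psi$.

Up to terms that do not depend on $z_i$, this score is bounded by $W^2$ for a scale and by $C\{1+\log(1+|u_{ik}|)\}\le C(W+x_k^+)$ for $d_k$. For $\beta$ it is a coordinate of $X^TV(x)^{-1}r$, which is bounded by $CY$. If $\rank(Z)=1$, then also $|V(x)^{-1}r|=Q(x)/|r|$. By Lemma~\ref{lem:wells}(b), for $\psi\in\cN_m$ the $L^4(\mu)$ norm of $s_{li}$ is at most $C\nu_{li}$, where
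\[
\nu_{li}=\begin{cases}\log(2+|r_i^\circ|)&\text{for a tail parameter},\\(1+|r_i^\circ|)^{-1}&\text{for a coordinate of $\beta$, if }\rank(Z_i)=1,\\1&\text{otherwise}.\end{cases}
\]

Let $d_0=\min_kd_k^\circ$ and $R=\min(m,n)^{4/d_0}$. Suppose that $|r_i^\circ|\le R$ and that $\psi$ moves within $\cN_m$. Then the points $a^B$ change by $O(1)$, and the costs in \eqref{eq:kappa} change by $O(1+m^{-1/4}\log R)=O(1)$. So Lemma~\ref{lem:poincare} holds with $\kappa_i$ throughout $\cN_m$. Define
\[
\Lambda_l=1+\frac1m\sum_{i=1}^m\nu_{li}^2\big\{\kappa_i^2\one(|r_i^\circ|\le R)+n\one(|r_i^\circ|>R)\big\},\qquad\Lambda=\max_l\Lambda_l .
\]
We have $\mathrm P^\circ(|r_i^\circ|>s)\le Cs^{-d_0}$. Hence the part of $\Lambda_l$ with $|r_i^\circ|>R$ has bounded mean if $n\le m$, and it vanishes with probability tending to one if $n>m$. For the other part, sum Lemma~\ref{lem:average} over $j\le C\ell$ and apply Markov's inequality. This gives
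\begin{equation}\label{eq:Lambda}
\Lambda=O_P(1),\quad O_P(\ell),\quad O_P(\ell^3)\qquad\text{in cases (a), (b), (c), respectively.}
\end{equation}
In case (d), it gives $\Lambda_l=O_P(1)$ for the coordinates of $\beta$.

\emph{Integration by parts.} Let $\varphi$ be a smooth function of $\psi$ supported in $\cN_m$, and write $\partial_l=\partial/\partial\xi_l$. Put $T_l=m^{-1/2}\sum_is_{li}$ and $f=\varphi\,\partial_lU-\partial_l\varphi$. We claim that
\begin{equation}\label{eq:stein}
\norm f_*\le\norm f_2+C\Lambda_l^{1/2}\norm\varphi_2 .
\end{equation}
If $\pi(\psi,z)$ is the posterior density of $(\psi,z_1,\dots,z_m)$, then
\[
\varphi T_l-f=\partial_l\{\varphi\,\pi(\psi,z)\}/\pi(\psi,z).
\]
This function is annihilated by the projection $P_j$ of the step that updates $\psi_l$. Its $*$-seminorm is thus at most its $L^2$ norm. The latter is bounded by the right side of \eqref{eq:stein}, because the $s_{li}$ are independent and centred given $\psi$.

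It remains to bound $\norm{\varphi T_l}_*$. For $G\in L^2(\pi)$, let $G_i=\E(G\mid\psi,\eta_i,u_i)$, and let $\mu_i$ be the law $\mu$ for subject $i$. Given $\psi$, the centred functions of different subjects form orthogonal subspaces. The projection of $G-\E(G\mid\psi,\eta)$ onto the $i$th subspace is $G_i-\E(G_i\mid\psi,\eta_i)$, and likewise with $u$ in place of $\eta$. Bessel's inequality gives
\[
\E_\pi\sum_i\cE_{\mu_i}(G_i)\le\E_\pi\Var(G\mid\psi,\eta)+\E_\pi\Var(G\mid\psi,u)\le\cE(G),
\]
and similarly $\E_\pi\sum_i\Var_{\mu_i}(G_i)\le\Var_\pi(G)$. Now $\E(T_lG\mid\psi)=m^{-1/2}\sum_i\Cov_{\mu_i}(s_{li},G_i)$. If $|r_i^\circ|\le R$, H\"older's inequality and Lemma~\ref{lem:poincare} bound the $i$th covariance by $C\nu_{li}\kappa_i\cE_{\mu_i}(G_i)^{1/2}$. Otherwise we bound it by $C\nu_{li}\Var_{\mu_i}(G_i)^{1/2}$. The Cauchy--Schwarz inequality, first over $i$ and then over $\psi$, gives $\norm{\varphi T_l}_*\le C\Lambda_l^{1/2}\norm\varphi_2$. This proves \eqref{eq:stein}.

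\emph{From scores to parameters.} Let $\hat\cI=\nabla^2U(0)$. By Lemma~\ref{lem:laplace}(a), on $\cN_m$,
\[
\partial_lU=(\hat\cI\xi)_l+m^{-1/2}\mathsf q_l(\xi)+O_P(m^{-J/2})|\xi|^{J+1},
\]
where $\mathsf q_l$ is a polynomial of degree at most $J$ with $O_P(1)$ coefficients. Take for $\varphi$ a monomial $\xi^\alpha$ times a smooth cutoff equal to one on $\{|\psi-\psi^\circ|\le\frac12m^{-1/4}\}$. By Lemma~\ref{lem:laplace}(b), the cutoff errors and the Taylor remainder have $L^2$ norm $O_P(m^{-J/2})$. By \ref{A3}, their $*$-seminorm is $O_P(1)$. Hence \eqref{eq:stein} gives
\begin{equation}\label{eq:monomial}
\norm{\xi^\alpha(\hat\cI\xi)_l}_*\le O_P(\Lambda_l^{1/2})+\norm{\partial_l\xi^\alpha}_*+m^{-1/2}\norm{\xi^\alpha\mathsf q_l}_* .
\end{equation}
Let $\mathsf N_k=\max_{|\alpha|\le k}\norm{\xi^\alpha}_*$, with $\mathsf N_0=\mathsf N_{-1}=0$. Inverting $\hat\cI$ gives $\mathsf N_k\le O_P(1)(\Lambda^{1/2}+\mathsf N_{k-2}+m^{-1/2}\mathsf N_{k+J})$. By induction on $k$,
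\[
\mathsf N_k\le O_P(1)\big(\Lambda^{1/2}+m^{-1/2}\mathsf N_{k+J}\big).
\]
Apply this inequality $J$ times, and then use the trivial bound $\mathsf N_{k+J^2}=O_P(n^{1/2})=O_P(m^{J/2})$. We obtain $\mathsf N_k=O_P(\Lambda^{1/2})$ for every $k$. With $k=1$, \eqref{eq:Lambda} and Lemmas~\ref{lem:var} and~\ref{lem:laplace} give the upper bounds in (a)--(c). They hold for every fixed non-zero linear combination of the free coordinates.

For (d), take $\alpha=0$ and a coordinate $l$ of $\beta$ in \eqref{eq:monomial}. Since $\hat\cI-\cI=O_P(m^{-1/2})$,
\[
\norm{(\cI\xi)_l}_*=O_P\big(\Lambda_l^{1/2}+m^{-1/2}\Lambda^{1/2}\big)=O_P(1).
\]
Because $\cI$ is block diagonal, these functions span the $\beta$-coordinates of $\xi$. \qed

\subsection{A slowly changing indicator}\label{sec:indicator}
Fix a design with a resonant pair $(A,A')$, and let $L$ and $\cC$ be as in Section~\ref{sec:results}. Put
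\[
\gamma=c(A\cup A')-c(A)=c(A)-\dim L>0 .
\]
Let $\cC_1$ consist of $A$ and all sets that can be reached from $A$ by a sequence in $\cC$ whose consecutive unions cost less than $c(A\cup A')$. Let $\cC_2=\cC\setminus\cC_1$. By \ref{R2}, $A'\in\cC_2$, and by construction
\begin{equation}\label{eq:cut}
c(S\cup S')\ge c(A\cup A')\qquad(S\in\cC_1,\ S'\in\cC_2).
\end{equation}
Call $S\in\cC$ \emph{optimal} if $c(S)=c(A)$. For any two sets,
\[
c(S\cup S')=c(S)+c(S')-\sum_{k\in S\cap S'}d_k^\circ-\dim\{L(S)\cap L(S')\}.
\]
Together with \eqref{eq:cut}, this shows that
\begin{equation}\label{eq:disjoint}
S\cap S'=\emptyset\quad\text{and}\quad L(S)\cap L(S')=L\qquad\text{for optimal }S\in\cC_1,\ S'\in\cC_2 .
\end{equation}

Choose a small closed ball $\mathcal V$ in $L$ that avoids two finite families of proper subspaces of $L$: the spaces $L\cap L(S)$ with $S\notin\cC$, and the kernels of those maps $u_k^B|_L$ that are not identically zero. Orthogonal complements are taken in $\cL$. For a constant $R_0$ chosen below, the sets
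\[
O_t=\{e^tv+w:\ v\in\mathcal V,\ w\in L^\perp,\ |w|\le R_0\},\qquad t=1,2,\dots,
\]
are disjoint when $\mathcal V$ is small enough.

Let $\epsilon_0>0$ be such that $\dist\{\mathcal V,L(S)\}\ge3\epsilon_0$ for all $S\notin\cC$. Define $S_t(u)=\{k:|Z_ku_k|\ge\epsilon_0e^t/K\}$. Let $\tilde S(\eta)$ be the smallest member of $\cC$ of the form $\{k:\eta_k\le s\}$. Finally, put
\[
\chi_t=\one\{S_t(u)\in\cC_1\},\qquad\tilde\chi=\one\{\tilde S(\eta)\in\cC_1\},\qquad\varpi_t(\psi)=\mu(\chi_t=1).
\]

\begin{lemma}\label{lem:indicator}
The constant $R_0$ can be chosen so that the following statements hold for large $t$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\mathrm P^\circ(r^\circ\in O_t)\asymp e^{-\gamma t}$. If $r^\circ\in O_t$ and $|\psi-\psi^\circ|\le1/t$, then $\mu(\chi_t\ne\tilde\chi)\le Ce^{-\gamma t}$ and $\epsilon\le\varpi_t\le1-\epsilon$.
\item The quantity $e^{\gamma t}\E^\circ\big[\,|\partial\varpi_t/\partial\psi_l|(\psi^\circ);\ r^\circ\in O_t\big]$ is at least $\epsilon$ for some fixed log-scale $\psi_l$, and at least $\epsilon t$ for $\psi_l=d_k$ with $k\in A$.
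\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $r=e^tv+O(1)$, and replacing $d$ by $d^\circ$ changes $tc(S)$ by $O(1)$. By the choice of $\mathcal V$, $a^B=t1_{S_B}+O(1)$, where $S_B=\{k:u_k^B|_L\ne0\}\in\cC$. The points $t1_A$ and $t1_{A'}$ are feasible. Lemma~\ref{lem:wells}(b) and \ref{R1} therefore give $M(r)\asymp e^{-tc(A)}$. Since $O_t$ has volume of order $e^{t\dim L}$, the first claim follows.

By the moment bounds on $W$, the event $|r-Zu|>\epsilon_0e^t$ has $\mu$-probability at most $Ce^{-\gamma t}$. Outside this event, $\dist\{r,L(S_t(u))\}\le2\epsilon_0e^t$, and so $S_t(u)\in\cC$. Because $|u_k|\le W\sigma_k\eta_k^{-1/2}$, for a small constant $\epsilon_1$ the set
\[
\Omega=\{k:\eta_k^{-1/2}\ge\epsilon_1e^t/W\}
\]
contains $S_t(u)$. It then belongs to $\cC$ and also contains $\tilde S(\eta)$. By \eqref{eq:cut}, $\chi_t\ne\tilde\chi$ implies $c(\Omega)\ge c(A)+\gamma$.

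Fix a set $S$ and an integer $j\ge1$. If $\Omega=S$ and $j\le W<j+1$, then $x_k\ge t-\log j-C$ for all $k\in S$. For every $b$ we have $\mu(W\ge j\mid x)\le C_bj^{-b}Y^b$. Also, by \eqref{eq:mono}, the integral of $e^{-c(x^+)-\epsilon Y}$ over $\{x:x_k\ge s\text{ for }k\in S\}$ is at most $Ce^{-sc(S)}$. Lemma~\ref{lem:wells}(a) now gives, for large $b$,
\[
\mu(\Omega=S)\le\frac{C}{M(r)}\sum_{j\ge1}j^{C-b}e^{-tc(S)}\le Ce^{-t\{c(S)-c(A)\}} .
\]
This proves the bound on $\mu(\chi_t\ne\tilde\chi)$.

No proper subset of an optimal set $S$ lies in $\cC$. Hence $\tilde S=S$ on any fixed bounded neighbourhood of $t1_S$ once $t$ is large. The unit cubes above $t1_A$ and $t1_{A'}$ have $\mu$-probability at least $\epsilon$, which gives the bounds on $\varpi_t$.

(b) \emph{Derivatives.} Derivatives of $\varpi_t$ are sums of joint cumulants, under $\mu$, of $\chi_t$ and derivatives of the log density of $(y,\eta,u)$. Up to terms free of $(\eta,u)$, the derivatives of this log density in $(\beta,\log\sigma)$ are $O(W^2)$, and its derivative in $d_k$ is
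\begin{equation}\label{eq:dscore}
\tfrac12(\log\eta_k-\eta_k)=-x_k+O(Y).
\end{equation}
So, for $r^\circ\in O_t$ and $\psi$ in a fixed neighbourhood of $\psi^\circ$,
\begin{equation}\label{eq:deriv}
|\nabla_{\beta,\log\sigma}\varpi_t|+|\nabla^2_{\beta,\log\sigma}\varpi_t|\le C,\qquad|\nabla\varpi_t|\le Ct,\qquad|\nabla^2\varpi_t|\le Ct^2 .
\end{equation}

\emph{The limit as $t\to\infty$.} Fix $v$, $w$ and $\sigma$, with $\beta=\beta^\circ$ and $d=d^\circ$. For an optimal set $S$, let $\Pi_S$ project onto $L(S)^\perp$. Substitute $x=t1_S+z$ in \eqref{eq:joint}, and rescale the subspace $L(S)$ by $e^{-t}$. The normal density of $r$, multiplied by $e^{t\dim L(S)}$, converges to a product of two normal densities. The first is on $L(S)$, is evaluated at $v$, and has covariance $\sum_{k\in S}e^{2z_k}Z_kZ_k^T$. The second is on $L(S)^\perp$, is evaluated at $\Pi_Sw$, and has covariance $\Pi_S(\sigma_e^2I+\sum_{k\notin S}e^{2z_k}Z_kZ_k^T)\Pi_S$.

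By Lemma~\ref{lem:wells}(a), the mass outside large bounded neighbourhoods of the optimal points $t1_S$ is uniformly small. Integrating over $z$ gives
\[
e^{tc(A)}M(r)\,\mu(\tilde S=S)\longrightarrow M_S=\alpha_S(v)\,g_S(w)\prod_{k\in S}\sigma_k^{d_k}
\]
for optimal $S$, and the limit is zero for the other sets. Here $\alpha_S(v)\in(0,\infty)$ does not depend on $\sigma$, and $g_S(w)$ is the density of $\Pi_S(Zu+e)$ under the model, evaluated at $\Pi_Sw$. We take $g_S=1$ if $L(S)=\cL$.

Let $M_1$ and $M_2$ be the sums of $M_S$ over the optimal sets in $\cC_1$ and $\cC_2$. Then $\varpi_t\to\varpi_\infty=M_1/(M_1+M_2)$. By \eqref{eq:deriv}, the first derivatives in $\log\sigma$ converge too.

\emph{Tail parameters.} The difference $x-t1_{S_{B(x)}}$ is bounded in $L^2(\mu)$, and $S_{B(x)}=\tilde S$ with probability tending to one. So \eqref{eq:dscore} gives
\begin{equation}\label{eq:dlimit}
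t^{-1}\,\partial\varpi_t/\partial d_k\longrightarrow-\Cov\big\{\one(S\in\cC_1),\one(k\in S)\big\},
\end{equation}
where $S$ is a random optimal set with probabilities proportional to $M_S$. If $k\in A$, then by \eqref{eq:disjoint} the limit equals $-(1-\varpi_\infty)\Pr(k\in S)<0$. Fatou's lemma in $(v,w)$ gives the claim for $d_k$.

\emph{Scales.} We show that, for every $v$, the gradient $\nabla_{\log\sigma}\varpi_\infty$ is non-zero at some $w$. Suppose that $\partial\varpi_\infty/\partial\sigma_e^2=0$ for all $w\in L^\perp$. Each $g_S$ solves the heat equation $\partial g_S/\partial\sigma_e^2=\frac12\operatorname{div}\nabla_wg_S$. Therefore the vector field
\[
F=M_2\nabla_wM_1-M_1\nabla_wM_2=(M_1+M_2)^2\nabla_w\varpi_\infty
\]
has zero divergence.

Since $g_S$ is a Gaussian convolution, both $g_S$ and $|\nabla g_S|$ are bounded by a constant times an average over $\zeta$ of the functions $\exp(-\epsilon|\Pi_Sw-\zeta|^2)$. By \eqref{eq:disjoint}, the map $w\mapsto(\Pi_Sw,\Pi_{S'}w)$ is injective on $L^\perp$ for optimal $S\in\cC_1$ and $S'\in\cC_2$. Hence $M_1M_2$ and $F$ are integrable on $L^\perp$. For smooth cutoffs $\phi_j\uparrow1$ with $|\nabla\phi_j|\le C/j$,
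\[
\int\phi_j(M_1+M_2)^2|\nabla_w\varpi_\infty|^2dw=-\int\varpi_\infty F^T\nabla\phi_j\,dw\longrightarrow0 .
\]
Thus $\varpi_\infty$ is constant in $w$, so $M_1$ and $M_2$ are proportional and square integrable. But $g_S$ is constant along $L(S)\cap L^\perp$. It follows that $L(S)=L$ for every optimal $S$. This conclusion is immediate if $L^\perp=\{0\}$.

All the $g_S$ then coincide and cancel from $\varpi_\infty$. For $k\in A$, the factor $\sigma_k^{d_k}$ occurs in $M_1$ and, by \eqref{eq:disjoint}, not in $M_2$. Hence $\partial\varpi_\infty/\partial\log\sigma_k>0$, and the gradient is non-zero as required.

By continuity in $w$, there are a log-scale $\psi_l$ and a radius $R_0$ such that $|\partial\varpi_\infty/\partial\psi_l|$ has a positive integral over $\mathcal V\times\{|w|\le R_0\}$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{sec:lower}
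In the grid case, let $j=0$ and let $\psi_l$ be the log-scale of Lemma~\ref{lem:indicator}(b). In the continuous case, let $j=1$ and $\psi_l=d_k$ with $k\in A$. Put $T=\lfloor\ell/(4\gamma)\rfloor$, so that $e^{\gamma T}\le\min(m,n)^{1/4}$.

Select the subjects that have the resonant design and satisfy $r_i^\circ\in O_{t_i}$ for some $t_i\in[T/2,T]$. All sums below run over these subjects. Let $\chi_i$, $\tilde\chi_i$ and $\varpi_i$ be the corresponding quantities of Section~\ref{sec:indicator}. Let $b_i=\pm e^{\gamma t_i}$ have the sign of $\partial\varpi_i/\partial\psi_l$ at $\psi^\circ$, and define
\[
G=\sum_ib_i\chi_i,\qquad\tilde G=\sum_ib_i\tilde\chi_i,\qquad\Gamma=\sum_ib_i\nabla\varpi_i(\psi^\circ).
\]
Lemma~\ref{lem:indicator}(a) and Markov's inequality give
\begin{equation}\label{eq:sums}
\sum_i|b_i|=O_P(mT),\qquad\sum_ib_i^2=O_P(me^{\gamma T}),\qquad T\sum_i|b_i|^{1/2}=o_P(m).
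\end{equation}
Since $|G|$ and $|\tilde G|$ are at most $m^2$, Lemma~\ref{lem:laplace}(b) lets us neglect the event $\psi\notin\cN_m$ in the calculations that follow.

\emph{The denominator.} The function $G$ depends only on $u$, and $\tilde G$ only on $\eta$. Hence $\cE(G)=\norm{G-P_3G}_2^2\le\Var_\pi(G-\tilde G)$. Given $\psi\in\cN_m$, independence and Lemma~\ref{lem:indicator}(a) bound the variance of $G-\tilde G$ by $C\sum_i|b_i|$.

The gradient of $\E(\chi_i-\tilde\chi_i\mid\psi)$ is the covariance of $\chi_i-\tilde\chi_i$ with a score whose standard deviation is at most $CT$. Its norm is thus at most $CT|b_i|^{-1/2}$. Since $\E_\pi|\psi-\psi^\circ|^2=O_P(1/m)$, \eqref{eq:sums} shows that $\E(G-\tilde G\mid\psi)$ has variance $o_P(m)$. The same decomposition, with \eqref{eq:deriv}, gives $\Var_\pi(G)=O_P(me^{\gamma T}+mT^4)$. Therefore
\begin{equation}\label{eq:den}
\cE(G)+n^{-1}\Var_\pi(G)=O_P(mT).
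\end{equation}

\emph{The numerator.} Expand $\E(G\mid\psi)=\sum_ib_i\varpi_i(\psi)$ about $\psi^\circ$. By \eqref{eq:deriv} and \eqref{eq:sums},
\begin{equation}\label{eq:num}
\Cov_\pi(\xi,G)=m^{-1/2}\{\cI^{-1}+o_P(1)\}\Gamma+O_P(T^3),\qquad|\Gamma|=O_P(mT^{1+j}).
\end{equation}
Counting unselected subjects as zeros, $\Gamma_l$ is a sum of $m$ independent non-negative terms. Its mean is at least $\epsilon mT^{1+j}$ by Lemma~\ref{lem:indicator}(b), and its variance is at most $CmT^2e^{\gamma T}=o(m^2)$. So $\Gamma_l\ge\epsilon mT^{1+j}$ with probability tending to one.

In the grid case $\cI$ is block diagonal, so the log-scale part of $\cI^{-1}\Gamma$ has norm at least $\epsilon mT$. In the continuous case the coordinates of $\Gamma$ outside $d$ are $O_P(mT)$, and the $d$-block of $\cI^{-1}$ is positive definite. So the $d$-part of $\cI^{-1}\Gamma$ has norm at least $\epsilon mT^2$.

By \eqref{eq:den} and \eqref{eq:num}, some coordinate $\xi_{l'}$ in the relevant part satisfies
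\[
\norm{\xi_{l'}}_*^2\ge\frac{\epsilon mT^{2+2j}}{O_P(mT)}=\frac{T^{1+2j}}{O_P(1)}.
\]
Since $T\asymp\ell$, Lemma~\ref{lem:var} gives the lower bounds in (b) and (c). \qed

\subsection{Proofs of the remaining results}

\emph{Corollary~\ref{cor:bounded}.} In (a) there are no two disjoint non-empty sets. In (b), $L(A)\cap L(A')=\{0\}$ for disjoint sets. In (c), $c(A)\ne c(A')$. Each excludes \ref{R1}. \qed

\medskip\noindent\emph{Proposition~\ref{prop:slow}.} Let $t=\lfloor\gamma^{-1}\log(\epsilon'm)\rfloor$. By Lemma~\ref{lem:indicator}(a), if $\epsilon'$ is small, then with probability at least $1-\delta/2$ some subject with the resonant design has $r^\circ_i\in O_t$. Let $f=\chi_t$ for that subject. By Lemmas~\ref{lem:laplace}(b) and~\ref{lem:indicator}(a), outside an event of vanishing probability, $\Var_\pi(f)\ge\epsilon$ and $\cE(f)\le\pi(\chi_t\ne\tilde\chi)\le C/(\epsilon'm)$. Take $G=f$ in Lemma~\ref{lem:var}. \qed

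\medskip\noindent\emph{Corollary~\ref{cor:slope}.} The only candidate pair is $A=\{1\}$, $A'=\{2\}$. We have $L\ne\{0\}$ exactly when $Z_2=t_0Z_1$ with $t_0\ne0$. Then \ref{R1} reads $d_1^\circ=d_2^\circ$, \ref{R2} always holds, and $\rank(Z)=1$, so Theorem~\ref{thm:main}(d) applies.

Here $\varpi_\infty$ is a function of $\sigma_1/\sigma_2$ with positive derivative, and the limits in \eqref{eq:dlimit} for $k=1$ and $k=2$ are opposite. Let $a$ be the vector that represents the contrast in the statement, and take $\psi_l=\log\sigma_1$ or $\psi_l=d_1$ in Section~\ref{sec:lower}. By bounded convergence and Markov's inequality, the relevant part of $\Gamma$ equals $\Gamma_la+o_P(mT^{1+j})$. Since $a^T\cI^{-1}a>0$, \eqref{eq:den} and \eqref{eq:num} give the lower bound for $a^T\xi$. The upper bound was proved in Section~\ref{sec:upper}. \qed

\medskip\noindent\emph{Theorem~\ref{thm:swap}.} The map \eqref{eq:swap} is an involution that preserves Lebesgue measure, $Z_iu_i$ and the normal density of $u_i$ given $\eta_i$. Step~4 therefore draws from $\pi$ conditionally on $\psi$, on the unordered pairs $\{(\eta_i,u_i),(\eta_i',u_i')\}$ and on the latent variables of the other subjects. It is a conditional expectation, so it preserves $\pi$ and Lemma~\ref{lem:var} applies.

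For a subject affected by step~4, add to $\cE_\mu(G)$ the expected variance of $G$ given its unordered pair. The Bessel argument of Section~\ref{sec:upper} covers this term without change. On $x$, the exchange acts by $x'=(x_2+\log|t_0|,\ x_1-\log|t_0|)$. By \eqref{eq:grad},
\[
\int\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\{g(x)-g(x')\}^2dx\le C\cE_\mu(G).
\]
There are two bases, with $a^1=(\log^+|r|+O(1),0)$ and $a^2=(0,\log^+|r|+O(1))$. For a large constant $C$, the unit square with lower corner $a^1+(C,C)$ is mapped to a set that lies above $a^2$ and within bounded distance of it. On the square and on its image, $\mu$ is of order $\omega_1$ and $\omega_2$, respectively. The last display and the gradient bound in \eqref{eq:grad} then give
\[
|g(a^1)-g(a^2)|^2\le C\cE_\mu(G)/\min(\omega_1,\omega_2).
\]
By \eqref{eq:finite}, Lemma~\ref{lem:poincare} now holds for these subjects with $\kappa$ replaced by one. The other designs are not resonant. Hence $\Lambda=O_P(1)$, and Section~\ref{sec:upper} gives the result. \qed

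\section{Illustration: polynomial growth curves}\label{sec:growth}

Suppose that the weights are individual and that the null space of $Z$ is spanned by one vector $b$, with support $E$. For disjoint $A$ and $A'$, the space $L$ is non-zero exactly when $E\subseteq A\cup A'$ and $E$ meets both sets. In that case $L$ is spanned by $v=\sum_{k\in E\cap A}b_kZ_k$. The solutions of $Zu=v$ have support $E\cap A$, $E\cap A'$ or $E$. So $\cC$ consists of the supersets of $E\cap A$ and the supersets of $E\cap A'$.

Condition \ref{R1} then forces $A\cup A'=E$. Condition \ref{R2} follows, because any sequence from $A$ to $A'$ in $\cC$ has a consecutive union containing $E$. The design is thus resonant if and only if $E$ splits into two non-empty parts with
\[
\sum_{k\in A}(d_k^\circ+1)=\sum_{k\in A'}(d_k^\circ+1).
\]

For a polynomial with $q$ random coefficients observed at $q-1$ distinct positive times, $b$ is the coefficient vector of the polynomial that vanishes at those times. None of its entries is zero. With equal degrees of freedom, this design is resonant exactly when $q$ is even. A line observed once and a cubic observed three times cause the slowdown, but a quadratic observed twice does not. All three designs have rank deficiency one.

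\section{Discussion}\label{sec:disc}

Under \ref{A1}--\ref{A3}, heavy tails and rank deficiency cost at most a factor $\log^3m$ in the effective sample size of any continuous parameter, and the resonance criterion says exactly when an unbounded factor is lost. With one shared weight per subject, a contrast between scales and coefficients such as the one reported by \citet{dlCHb} stays bounded as $m$ grows. With separate weights for equally heavy-tailed intercepts and slopes, subjects seen at a single non-zero time make it grow without bound. This supports their recommendation to report a Monte Carlo error for each quantity separately. It also shows that a pilot run can be optimistic, since the order of $\tau_n$ keeps increasing until $\log n$ is comparable to $\log m$.

The results have several limits. They give orders and not constants, so they do not say how large $m$ must be for the logarithms to dominate. The upper bounds extend to mean squared errors from starting laws with bounded density relative to $\pi$, but we have not bounded the burn-in from a fixed point. We have not treated the limit $n\to\infty$ for fixed $m$, in which regions of exponentially small posterior mass may matter, nor the indicators of a grid-valued $d$. Finally, the proof uses the finite set of designs to obtain uniform constants, and it uses correct specification to cancel one factor $M(r)$ in Lemma~\ref{lem:average}. Continuously distributed observation times, heavy-tailed errors, and data with heavier tails than the fitted model remain open.

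\appendix
\section{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:laplace}}\label{app}

\emph{Lemma~\ref{lem:var}.} Suppose that the cycle has $h$ steps. Let $\Xi_0,\dots,\Xi_{hn}$ be the states after successive steps, and let $j(s)$ be the step that produces $\Xi_s$. Each step is reversible, so the reversed sequence is Markov with the same kernels. Take $f$ and $G$ centred, and put $\Sigma_n(f)=\sum_{s=1}^nf(\Xi_{hs})$.

For the lower bound, let $\mathsf M_s=G(\Xi_0)+\sum_{s'=1}^s(G-P_{j(s')}G)(\Xi_{s'})$. This is a martingale with $\E\mathsf M_{hn}^2=\norm G_2^2+n\cE(G)$. By induction and reversibility, $\E(\mathsf M_{s-1}\mid\Xi_s)=P_{j(s)}G(\Xi_s)$, and hence $\E(\mathsf M_s\mid\Xi_s)=G(\Xi_s)$. So $\E\{\Sigma_n(f)\mathsf M_{hn}\}=n\Cov_\pi(f,G)$, and the Cauchy--Schwarz inequality gives the bound.

For the upper bound, let $G$ solve $f=\sum_j(G-P_jG)+G/n$. Then $\norm f_*^2=\cE(G)+\norm G_2^2/n$. Fix $j$ and $F\in L^2(\pi)$, and let $s$ range over the $n$ times with $j(s)=j$. The variables $(F-P_jF)(\Xi_s)$ are martingale differences, and the variables $(F-P_jF)(\Xi_{s-1})$ are reverse martingale differences. Since $P_jF(\Xi_s)=P_jF(\Xi_{s-1})$, the sum of $F(\Xi_s)-F(\Xi_{s-1})$ over these times has $L^2$ norm at most $2n^{1/2}\norm F_2$.

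Now take $F_j=G-P_jG$. Its sum over the states that follow step $j$ has norm $n^{1/2}\norm{F_j}_2$. Moving the point of evaluation to the end of the cycle, one step at a time, gives $\norm{\Sigma_n(F_j)}_2\le2hn^{1/2}\norm{F_j}_2$. Also $\norm{\Sigma_n(G/n)}_2\le\norm G_2$. Adding these bounds gives $\norm{\Sigma_n(f)}_2\le Cn^{1/2}\norm f_*$. \qed

\medskip\noindent\emph{Lemma~\ref{lem:laplace}.} Near $\psi^\circ$, every $\psi$-derivative of the logarithm of \eqref{eq:joint} at fixed $x$ is bounded by $C(Y+|x|)^C$. Lemma~\ref{lem:wells}, whose proof does not use the present lemma, justifies differentiation under the integral. It also bounds every derivative of $\log M(r)$ by a multiple of a power of $\log(2+|r^\circ|)$. The remaining factor of the likelihood is normal. Thus all derivatives of the log-likelihood of one subject have local envelopes with moments of all orders. The score of $\beta$ is odd in $y-X\beta^\circ$ and the other scores are even, which gives the block structure of $\cI$.

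Given the design, the characteristic function of $y$ is
\[
\exp\big(\mathrm i\,\omega^TX\beta-\tfrac12\sigma_e^2|\omega|^2\big)\prod_k\phi_{d_k}(\sigma_kZ_k^T\omega),
\]
where $\phi_d>0$ is the characteristic function of a standard Student-$t$ vector. Use the full-rank design of \ref{A2}. The modulus at a vector $\omega\ne0$ with $Z^T\omega=0$ determines $\sigma_e$. The vectors $\omega$ for which only $Z_k^T\omega$ is non-zero then determine the law of $u_k$, and hence $(\sigma_k,d_k)$. The phases, over all designs, determine $\beta$. Since $d$ ranges over a compact set, the same steps show that weak convergence of the law of a subject to its law under $\psi^\circ$ forces $\psi\to\psi^\circ$.

If a linear combination of the scores vanishes, so does the corresponding directional derivative of the characteristic function. The preceding steps show that the coefficients of $\beta$ and $\log\sigma_e$ are zero, and that for each $k$ the corresponding combination of the scale score and the tail score of the Student-$t$ density is zero. The first of these scores is bounded and non-constant, and the second is unbounded. So all coefficients vanish, and $\cI$ is positive definite.

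By the uniform law of large numbers there is a fixed ball about $\psi^\circ$ on which, with probability tending to one, the Hessian of $-m^{-1}$ times the log posterior lies between $\cI/2$ and $2\cI$. At $\psi^\circ$, the central limit theorem shows that the gradient is $O_P(m^{-1/2})$ and that the Hessian is $\cI+O_P(m^{-1/2})$. This and the envelopes give (a). On the ball, $e^{U(0)-U(\xi)}$ is bounded by $e^{-\xi^T\cI\xi/4}$ and converges to $e^{-\xi^T\cI\xi/2}$. Hence (b) holds for the posterior restricted to the ball. Moreover, the prior integral over the ball of the likelihood ratio to $\psi^\circ$ is at least $m^{-C}$ with probability tending to one.

For the complement we use the argument of \citet{Schwartz1965}. The laws with $\psi$ outside the ball avoid a weak neighbourhood of the true law. Hoeffding's inequality, applied to the finitely many bounded functions that define this neighbourhood, gives tests whose two error probabilities are at most $Ce^{-\epsilon m}$, uniformly outside the ball. Consider the prior integral, outside the ball, of $1+|\psi|^k$ times the likelihood ratio. The prior has all moments, so by Fubini's theorem the mean of this integral on the acceptance region is at most $C_ke^{-\epsilon m}$. The complement of the ball therefore contributes an exponentially small amount to every posterior moment, which completes (b). \qed

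\begin{thebibliography}{99}\small

\bibitem[Abrahamsen and Hobert(2017)]{AH2017}
T.~Abrahamsen and J.~P. Hobert. Convergence analysis of block Gibbs samplers for Bayesian linear mixed models with $p>N$. \emph{Bernoulli}, 23:459--478, 2017.

\bibitem[Ascolani and Zanella(2024)]{AZ2024}
F.~Ascolani and G.~Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.}, 52:869--894, 2024.

\bibitem[Ascolani et~al.(2024)]{ARZ2024}
F.~Ascolani, G.~O. Roberts and G.~Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416, 2024.

\bibitem[Barker(1965)]{Barker1965}
A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton--electron plasma. \emph{Aust. J. Phys.}, 18:119--133, 1965.

\bibitem[Bovier and den Hollander(2015)]{BdH2015}
A.~Bovier and F.~den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.

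\bibitem[Chlebicka et~al.(2023)]{CLM2023}
I.~Chlebicka, K.~{\L}atuszy\'nski and B.~Miasojedow. Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109, 2023.

\bibitem[de la Cruz and Humeniy(2026a)]{dlCHa}
R.~de la Cruz and N.~Humeniy. Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600, 2026.

\bibitem[de la Cruz and Humeniy(2026b)]{dlCHb}
R.~de la Cruz and N.~Humeniy. Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413, 2026.

\bibitem[de la Cruz and Humeniy(2026c)]{dlCHc}
R.~de la Cruz and N.~Humeniy. Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663, 2026.

\bibitem[Greenwood et~al.(1998)]{GMW1998}
P.~E. Greenwood, I.~W. McKeague and W.~Wefelmeyer. Information bounds for Gibbs samplers. \emph{Ann. Statist.}, 26:2128--2156, 1998.

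\bibitem[Holley et~al.(1989)]{HKS1989}
R.~A. Holley, S.~Kusuoka and D.~W. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.

\bibitem[Jin and Hobert(2021)]{JH2021}
Z.~Jin and J.~P. Hobert. Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. arXiv:2103.06324, 2021.

\bibitem[Kipnis and Varadhan(1986)]{KV1986}
C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19, 1986.

\bibitem[Lange et~al.(1989)]{Lange1989}
K.~L. Lange, R.~J.~A. Little and J.~M.~G. Taylor. Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.}, 84:881--896, 1989.

\bibitem[Liu et~al.(1994)]{LWK1994}
J.~S. Liu, W.~H. Wong and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81:27--40, 1994.

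\bibitem[Lyons and Zheng(1988)]{LZ1988}
T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem[O'Hagan and Pericchi(2012)]{OP2012}
A.~O'Hagan and L.~Pericchi. Bayesian heavy-tailed models and conflict resolution: a review. \emph{Braz. J. Probab. Stat.}, 26:372--401, 2012.

\bibitem[Papaspiliopoulos and Roberts(2008)]{PR2008}
O.~Papaspiliopoulos and G.~O. Roberts. Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.}, 36:95--117, 2008.

\bibitem[Pinheiro et~al.(2001)]{Pinheiro2001}
J.~C. Pinheiro, C.~Liu and Y.~N. Wu. Efficient algorithms for robust estimation in linear mixed-effects models using the multivariate $t$ distribution. \emph{J. Comput. Graph. Statist.}, 10:249--276, 2001.

\bibitem[Rom\'an and Hobert(2012)]{RH2012}
J.~C. Rom\'an and J.~P. Hobert. Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.}, 40:2823--2849, 2012.

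\bibitem[Sahu and Roberts(1999)]{SR1999}
S.~K. Sahu and G.~O. Roberts. On convergence of the EM algorithm and the Gibbs sampler. \emph{Stat. Comput.}, 9:55--64, 1999.

\bibitem[Schwartz(1965)]{Schwartz1965}
L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.

\end{thebibliography}
\end{document}
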